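\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\Qss}{\mathcal Q_{\mathrm{ss}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Reverse Data Processing for Amplitude Damping and the\\
Symmetric-Side-Channel Capacity of Its Flagged Mixtures}
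\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reverse data processing inequality limits the information lost when a channel is replaced
by a noisier one. To be useful for capacities, it has to hold in the presence of a quantum
reference system. We show that for qubit amplitude damping, a reference system of any finite
dimension enters the conditional entropy only through two random variables on $[0,1]$, which
obey a monotonicity and a monogamy inequality. The proof uses the determinantal
representation of hyperbolic polynomials. We deduce the optimal reverse data processing
inequality between two amplitude damping channels with an arbitrary reference. Its constant
is the one conjectured, without a reference, by Belzig, Gao, Smith and Wu. Our main
application is the quantum capacity with symmetric side channels of every finite flagged
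mixture of qubit amplitude damping channels: it is an explicit maximum over three real
parameters. We determine exactly when it equals the one-shot coherent information, and in
that region we obtain the unassisted quantum capacity. The region contains all less noisy
mixtures, which we prove to be informationally degradable, and also mixtures whose
complementary channel has positive quantum capacity.
\end{abstract}

\tableofcontents

\section{Introduction}

Noise can only decrease the relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$.
Belzig, Gao, Smith and Wu \cite{BGSW} asked when a fixed fraction of it must survive. They
proved that this never happens for a non-unitary channel whose output dimension is at most
its input dimension, and they turned to comparing two channels through the \emph{relative
expansion} and \emph{relative contraction coefficients}
\[
\check\eta_{\mc N,\mc M}=\inf\frac{D(\mc N(\rho)\|\mc N(\sigma))}{D(\mc M(\rho)\|\mc M(\sigma))},
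\qquad
\eta_{\mc N,\mc M}=\sup\frac{D(\mc N(\rho)\|\mc N(\sigma))}{D(\mc M(\rho)\|\mc M(\sigma))},
\]
where $\rho\ne\sigma$ and $\supp\rho\subseteq\supp\sigma$.

The purpose of this comparison is to compute capacities of non-degradable channels. The test
case, proposed by Smith and Wu \cite{SW}, is a flagged mixture of qubit amplitude damping
channels,
\begin{equation}\label{eq:Psi}
\Psi(\rho)=\sum_{i}p_i\ketbra ii\otimes\mc A_{\gamma_i}(\rho),
\end{equation}
with finitely many damping parameters $\gamma_i\in[0,1]$. It describes a lossy link whose
loss fluctuates from use to use and is known to the receiver. In \cite{BGSW} it is shown that
$\check\eta_{\mc A_{\gamma_1},\mc A_{\gamma_2}}>0$ for $\gamma_1,\gamma_2\in(0,1)$, and hence
that some non-degradable mixtures of two branches are less noisy. That property concerns one
channel use with no reference system, so it does not yield the capacity. The version with a
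quantum reference, measured by
$\check\eta^{cb}_{\mc N,\mc M}=\inf_{\rho_{VA}}I(V;B_1)/I(V;B_2)$, was left open in
\cite[Section~7]{BGSW}, together with two conjectured closed forms. Our first result answers
these questions for amplitude damping.

\begin{theorem}[cf.\ Theorem~\ref{thm:rdpi} and Proposition~\ref{prop:contraction}]
Let $0<\gamma_2\le\gamma_1<1$, and let $B_i$ be the output of $\mc A_{\gamma_i}$. For all
finite-dimensional quantum systems $V,W$ and all states $\rho_{AVW}$,
\[
I(V;B_1|W)\ge\frac{\gamma_2(1-\gamma_1)}{\gamma_1(1-\gamma_2)}\,I(V;B_2|W).
\]
The constant equals both $\check\eta_{\mc A_{\gamma_1},\mc A_{\gamma_2}}$ and
$\check\eta^{cb}_{\mc A_{\gamma_1},\mc A_{\gamma_2}}$. For the same parameters, the formula
for $\eta_{\mc A_{\gamma_1},\mc A_{\gamma_2}}$ conjectured in \cite{BGSW} holds as well.
\end{theorem}

The method behind this inequality gives much more than a comparison of two channels. Let $h$
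be the binary entropy, and put
\begin{equation}\label{eq:F}
F(y)=\sum_ip_i\big[h((1-\gamma_i)y)-h(\gamma_iy)\big],\qquad M=\max_{0\le y\le1}F(y).
\end{equation}
Thus $F(y)$ is the coherent information of $\Psi$ at the input $\diag(1-y,y)$. Smith, Smolin
and Winter \cite{SSW} introduced the quantum capacity $\Qss$ assisted by symmetric side
channels. It is additive and bounds the quantum capacity $\mc Q$ from above, but its formula
is a supremum over quantum systems of unbounded dimension. Our main result evaluates it on the
whole family \eqref{eq:Psi}.

\begin{theorem}[cf.\ Theorem~\ref{thm:qss}]
For every mixture $\Psi$ of the form \eqref{eq:Psi},
\[
\Qss(\Psi)=\max_Z\frac{F(\E Z)-\E F(Z)}{1-\E Z+\Pr(Z>0)},
\]
where $Z$ ranges over random variables in $[0,1]$ that take at most two values.
\end{theorem}

This formula locates the exact boundary at which symmetric side channels start to raise the
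rate above the one-shot coherent information $\mc Q^{(1)}$. On one side of the boundary it
gives the unassisted capacity.

\begin{theorem}[cf.\ Theorems~\ref{thm:orders} and~\ref{thm:additive}]
Let $\Psi$ be of the form \eqref{eq:Psi}.
\begin{enumerate}[(a)]
\item $\Qss(\Psi)=\mc Q^{(1)}(\Psi)$ if and only if $F$ is convex or
\begin{equation}\label{eq:criterion}
F(y)\ge-M(1-y)\quad\text{for all }y\in[0,1].
\end{equation}
In both cases $\mc Q(\Psi)=M$.
\item For $\Psi$, the properties of being less noisy, regularized less noisy and
informationally degradable are all equivalent to concavity of $F$. When they hold, the
quantum and private capacities both equal $M$.
\end{enumerate}
\end{theorem}

For two branches with $\gamma_1,\gamma_2\in(0,1)$, concavity of $F$ amounts to
\begin{equation}\label{eq:twobranch}
\sum_ip_i(1-2\gamma_i)\ge0\quad\text{and}\quad
\sum_ip_i\frac{1-2\gamma_i}{\gamma_i(1-\gamma_i)}\ge0 .
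\end{equation}
The less noisy example of \cite{BGSW} has $\gamma_1=0.2$, $\gamma_2=0.81$ and $p_1=0.75$. It
is therefore informationally degradable, and it remains so down to $p_1\approx0.518$.
Condition \eqref{eq:criterion} is considerably weaker than concavity. It holds on an open set
of mixtures for which both $\Psi$ and its complement have positive quantum capacity, and for
which the private capacity strictly exceeds the quantum capacity (Example~\ref{ex:both}). For
two branches with $\gamma_1<\frac12$ and $\gamma_1+\gamma_2>1$, the qubit channel
$\mc A_{1/2}$ is already an optimal side channel. This gives the unassisted capacity of
$\Psi\otimes\mc A_{1/2}$, including where the coherent information of the pair is strictly
superadditive (Proposition~\ref{prop:two}).

The main tool is Theorem~\ref{thm:rep}. If $W$ is classical side information about a bit, then
conditional entropies are averages over the posterior probability of that bit. This is the
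basis of the convex envelope method of Witsenhausen and Wyner \cite{WW}, and of van Dijk's
description of the classical less noisy order by concavity \cite{vD}. We construct a
substitute for the posterior when $W$ is quantum. To do so we continue the damping parameter
to unphysical values and observe that the spectrum of the output stays real. The Lax
conjecture, proved in \cite{HV,LPR}, then turns this spectrum into that of a line of Hermitian
matrices. Expressing entropies through negative parts along such a line is an idea of Frenkel
\cite{Frenkel}; see also \cite{HT}.

Several recent works are close to ours. Smith and Wu \cite{SW} determined which two-branch
mixtures are degradable, and obtained additivity for some non-degradable ones under a
stability conjecture. Hirche, George, Nuradha and Wilde \cite{HGNW} gave a conditional version
of the construction in \cite{BGSW}. The existence of non-degradable channels that are
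completely less noisy, and hence informationally degradable, is due to Zhu and Wang \cite{ZW}.
Their qutrit example was extended by Hirche \cite{Hirche}. Those arguments show that one output
dominates the other, so they do not apply when both outputs have positive capacity.
Single-letter capacities outside the less noisy class are known for other families, including
low-noise channels \cite{Low1,Low2,Local}. As for $\Qss$, it is shown in \cite{SSdim} that for
channels of full Kraus rank a positive value is never attained with a finite-dimensional side
channel. For the family \eqref{eq:Psi} it is always attained.

The paper is organized as follows. Section~\ref{sec:prelim} collects definitions and known
facts. Section~\ref{sec:rep} proves the representation theorem, and Section~\ref{sec:rdpi}
derives the relative coefficients. Sections~\ref{sec:orders} and~\ref{sec:cap} apply the
representation to the less noisy orders and to capacities. Section~\ref{sec:open} lists what
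remains open.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and logarithms are natural. For a Hermitian
$X=X_+-X_-$ we have $\tr X_-=\max_{0\le\Pi\le I}(-\tr\Pi X)$. Hence $\tr X_-$ is convex in $X$
and does not increase under partial traces.

For random variables in $[0,1]$, we write $Y\cx Z$ if $\E\phi(Y)\le\E\phi(Z)$ for all convex
$\phi:[0,1]\to\mathbb R$. This holds if and only if $\E Y=\E Z$ and $\E(Y-y)_+\le\E(Z-y)_+$
for all $y\in(0,1]$; see \cite[Section~3.A]{SS}.

\subsection{Amplitude damping channels and their mixtures}

For $\theta\ge0$, define a trace-preserving and Hermiticity-preserving map on a qubit $A$ by
\[
\mc L_\theta\begin{pmatrix}\rho_{00}&\rho_{01}\\ \rho_{10}&\rho_{11}\end{pmatrix}
=\begin{pmatrix}\rho_{00}+(1-\theta)\rho_{11}&\sqrt\theta\,\rho_{01}\\
\sqrt\theta\,\rho_{10}&\theta\rho_{11}\end{pmatrix}.
\]
For $\lambda=1-\gamma\in[0,1]$, the map $\mc L_\lambda$ is the amplitude damping channel
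$\mc A_\gamma$. It is generated by the isometry
\begin{equation}\label{eq:iso}
\ket0\mapsto\ket{00}_{BE},\qquad
\ket1\mapsto\sqrt\lambda\,\ket{10}_{BE}+\sqrt{1-\lambda}\,\ket{01}_{BE},
\end{equation}
so its complementary channel is $\mc L_{1-\lambda}$. For $\theta>1$ the map is not positive.

The complement of \eqref{eq:Psi} is $\Psi^c=\sum_ip_i\ketbra ii\otimes\mc A_{1-\gamma_i}$, and
passing to it replaces $F$ by $-F$. The function $F$ is continuous, with $F(0)=F(1)=0$. A
branch with $\gamma_i=1$ is an erasure.

\subsection{Less noisy channels and capacities}

Let $\mc N$ have input $A$, output $B$ and environment $E$. Following
\cite{Watanabe,CLS,HRS,SW}, we call $\mc N$
\begin{itemize}
\item \emph{less noisy} if $I(X;B)\ge I(X;E)$ for all $\rho_{XA}$ with $X$ classical;
\item \emph{regularized less noisy} if every $\mc N^{\otimes n}$ is less noisy;
\item \emph{informationally degradable} if $I(V;B)\ge I(V;E)$ for all $\rho_{AV}$;
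\item \emph{completely informationally degradable} if $I(V;B|W)\ge I(V;E|W)$ for all
$\rho_{AVW}$.
\end{itemize}
The coherent information is $I_c(\rho)=S(B)-S(E)$. For an ensemble $\{q_x,\rho_x\}$,
\begin{equation}\label{eq:private}
I(X;B)-I(X;E)=I_c\Big(\sum_xq_x\rho_x\Big)-\sum_xq_xI_c(\rho_x).
\end{equation}
We write $\mc Q^{(1)}$ for the maximum of $I_c$ and $\mc P^{(1)}$ for the maximum of
\eqref{eq:private}. Their regularizations are the quantum capacity $\mc Q$ and the private
capacity $\mc P$ \cite{Devetak}.

The capacity $\Qss$ is the optimal rate of quantum communication when channels that are
symmetric between output and environment may be used for free. By
\cite[Lemma~1 and Theorem~2]{SSW},
\begin{equation}\label{eq:ssw}
\mc Q(\mc N)\le\Qss(\mc N)=\frac12\sup_{V,W,\rho_{AVW}}\big[I(V;B|W)-I(V;E|W)\big].
\end{equation}
Moreover, $\Qss$ is additive under tensor products \cite[Lemma~3]{SSW}, and
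$\mc P\le2\Qss$ \cite{SY}.

\section{A classical representation of quantum side information}\label{sec:rep}

Let $A$ be a qubit and $\rho_{AW}$ a state. We put $x=\langle1|\rho_A|1\rangle$ and
\[
N_W(\theta)=\tr\big[(\mc L_\theta\otimes\id_W)(\rho_{AW})\big]_-,\qquad\theta\ge0 .
\]
If $A$ and $W$ are classical and $Y=\Pr(A=1\mid W)$, then $N_W(\theta)=\E(\theta Y-1)_+$. The
following theorem says that $N_W$ has this form for every quantum state.

\begin{theorem}\label{thm:rep}
For every state $\rho_{AW}$ there is a random variable $Y_W\in[0,1]$, unique in law, such that
\begin{equation}\label{eq:defY}
\E Y_W=x\qquad\text{and}\qquad N_W(\theta)=\E(\theta Y_W-1)_+\quad\text{for all }\theta\ge0 .
\end{equation}
These random variables have the following properties.
\begin{enumerate}[(i)]
\item \emph{Monotonicity.} For every state $\rho_{AVW}$, we have $Y_W\cx Y_{VW}$.
\item \emph{Monogamy.} If $\rho_{AWW'}$ is pure, then $\Pr(Y_W>0)+\Pr(Y_{W'}>0)\le1+x$.
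\item \emph{Entropy formula.} If $\rho_{AWW'}$ is pure and $B$ is the output of
$\mc L_\lambda$, where $\lambda\in[0,1]$, then
\begin{equation}\label{eq:entropy}
S(B|W)=\E h(\lambda Y_W)-\E\big[h(Y_{W'})-h((1-\lambda)Y_{W'})\big]-x\,h(\lambda).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Linearizing the output spectrum}

We use the following result of Lewis, Parrilo and Ramana \cite{LPR}, which rests on work of
Helton and Vinnikov \cite{HV}.

\begin{theorem}[Lax conjecture]\label{thm:lax}
Let $q(z,a,b)$ be a real homogeneous polynomial of degree $n$ with $q(1,0,0)=1$. Suppose that
for all real $a,b$ the polynomial $z\mapsto q(z,a,b)$ has only real roots. Then
$q(z,a,b)=\det(zI+a\tau+b\Delta)$ for some real symmetric $n\times n$ matrices $\tau,\Delta$.
\end{theorem}

\begin{lemma}\label{lem:pencil}
Let $\rho_{AWW'}$ be pure, with $\dim W=\dim W'$. There is a line of Hermitian matrices
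$\tau(\theta)=\tau+\theta\Delta$ with the following properties, where spectra are counted with
multiplicity.
\begin{enumerate}[(a)]
\item For $\theta\ge0$, the matrix $\tau(\theta)$ has the spectrum of
$(\mc L_\theta\otimes\id)(\rho_{AW})$, and $\tau(1-\theta)$ has the spectrum of
$(\mc L_\theta\otimes\id)(\rho_{AW'})$.
\item $\Delta$ and $-\Delta$ have the same spectrum, and $\tr\Delta_+=\tr\Delta_-=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_{jk}$ be the blocks of $\rho_{AW}$ with respect to $A$, and set
\[
L(\theta)=L_0+\theta L_1,\qquad
L_0=\begin{pmatrix}\rho_{00}+\rho_{11}&\rho_{01}\\0&0\end{pmatrix},\qquad
L_1=\begin{pmatrix}-\rho_{11}&0\\ \rho_{10}&\rho_{11}\end{pmatrix}.
\]
For $\theta>0$, the similarity $\diag(I,\sqrt\theta I)$ carries
$(\mc L_\theta\otimes\id)(\rho_{AW})$ to $L(\theta)$. By continuity, these two matrices have
the same characteristic polynomial for all $\theta\ge0$. Define $L'(\theta)$ from
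$\rho_{AW'}$ in the same way.

For $\lambda\in[0,1]$, the isometry \eqref{eq:iso} produces a pure state on $BWEW'$. Its
marginals on $BW$ and $EW'$ have the same spectrum. Therefore
\begin{equation}\label{eq:charpoly}
\det(zI+L(\theta))=\det(zI+L'(1-\theta))
\end{equation}
for $\theta\in[0,1]$. Both sides are polynomials, so \eqref{eq:charpoly} holds for all
$\theta$. The left side has only real roots when $\theta\ge0$, and the right side has only real
roots when $\theta\le1$. Thus $L(\theta)$ has real spectrum for \emph{every} real $\theta$. The
spectrum of $L_1$ is also real, since it consists of the eigenvalues of $\rho_{11}$ and their
negatives.

It follows that $q(z,a,b)=\det(zI+aL_0+bL_1)$ has only real roots in $z$ for all real $a,b$.
Being monic in $z$, it is real on $\mathbb R^3$, and so it has real coefficients. Take $\tau$
and $\Delta$ from Theorem~\ref{thm:lax}. Setting $(a,b)=(1,\theta)$ and using
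\eqref{eq:charpoly} gives (a). Setting $(a,b)=(0,1)$ gives (b), because $\tr\rho_{11}=x$.
\end{proof}

The next lemma is a first-order variant of Frenkel's formulas \cite{Frenkel} for the higher
derivatives of the entropy. The symmetry of the spectrum of $\Delta$ is what allows the first
derivative to be read from negative parts.

\begin{lemma}\label{lem:derivative}
Let $\tau(\theta)=\tau+\theta\Delta$, where $\tau(0)$ and $\tau(1)$ are $n\times n$ density
matrices and $\Delta$ has the same spectrum as $-\Delta$. Put $N(\theta)=\tr\tau(\theta)_-$.
Then, for $0<\lambda<1$,
\begin{equation}\label{eq:derivative}
\frac{d}{d\lambda}S(\tau(\lambda))
=\int_1^\infty\left[\frac{N(1-\theta)}{(\theta-1+\lambda)^2}
-\frac{N(\theta)}{(\theta-\lambda)^2}\right]d\theta .
\end{equation}
\end{lemma}

\begin{proof}
After restricting to the support of $\tau(0)+\tau(1)$, we may assume $\tau(\lambda)>0$. Since
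$\tr\Delta=0$,
\begin{equation}\label{eq:resolvent}
\frac{d}{d\lambda}S(\tau(\lambda))=-\tr\Delta\log\tau(\lambda)
=\lim_{T\to\infty}\int_0^T\tr\Delta(\tau(\lambda)+t)^{-1}\,dt .
\end{equation}
Fix $t\ge0$, and let $\mu_k$ be the eigenvalues of
$(\tau(\lambda)+t)^{-1/2}\Delta(\tau(\lambda)+t)^{-1/2}$. By Sylvester's law of inertia, the
number $m(\theta,t)$ of negative eigenvalues of $\tau(\theta)+t$ equals
$\#\{k:1+(\theta-\lambda)\mu_k<0\}$. Hence
\[
\int_{-\infty}^\lambda\frac{m(\theta,t)}{(\theta-\lambda)^2}\,d\theta=\sum_{\mu_k>0}\mu_k,
\qquad
\int_\lambda^\infty\frac{m(\theta,t)}{(\theta-\lambda)^2}\,d\theta=\sum_{\mu_k<0}|\mu_k| .
\]
The difference of these two numbers is the integrand in \eqref{eq:resolvent}, and
$m(\theta,t)=0$ for $\theta\in[0,1]$. So the integral over $[0,T]$ in \eqref{eq:resolvent}
equals the right side of \eqref{eq:derivative} with $N$ replaced by
\[
N_T(\theta)=\int_0^Tm(\theta,t)\,dt=\tr\min\{\tau(\theta)_-,T\}.
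\]

It remains to let $T\to\infty$. The matrices $\tau(\theta)$ and $\tau(1-\theta)$ equal
$\tau(\frac12)\pm(\theta-\frac12)\Delta$, and $0\le\tau(\frac12)\le I$. By the assumption on
$\Delta$ and Weyl's inequality, their ordered eigenvalues differ by at most $1$. Thus
$|N_T(1-\theta)-N_T(\theta)|\le n$. We also have $N_T(\theta)\le N(\theta)=O(\theta)$ and
$(\theta-1+\lambda)^{-2}-(\theta-\lambda)^{-2}=O(\theta^{-3})$. The integrand is therefore
$O(\theta^{-2})$ uniformly in $T$, and dominated convergence applies.
\end{proof}

\subsection{Proof of the representation}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Let $W'$ purify $\rho_{AW}$. Enlarging a system changes neither entropies nor negative parts,
so we may assume $\dim W=\dim W'$. Take $\tau(\theta)$ from Lemma~\ref{lem:pencil}. Then
$N_W(\theta)=\tr\tau(\theta)_-$ and $N_{W'}(\theta)=\tr\tau(1-\theta)_-$ for $\theta\ge0$.

\emph{Existence and} (ii). The function $N_W$ is convex, because $\tau(\theta)$ is affine. It
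vanishes on $[0,1]$, and $N_W(\theta)/\theta\to\tr\Delta_-=x$. Hence
\[
N_W(\theta)=\int_{[1,\infty)}(\theta-r)_+\,\nu(dr)
\]
for a positive measure $\nu$ of mass $x$. Let $\nu'$ be the corresponding measure for $W'$, and
let $\Pi_\pm$ be the support projections of $\Delta_\pm$. Testing the negative parts against
these projections gives
\[
N_W(\theta)\ge\theta x-\tr\Pi_-\tau(0),\qquad N_{W'}(\theta)\ge\theta x-\tr\Pi_+\tau(1).
\]
Since $\theta x-N_W(\theta)=\int\min\{r,\theta\}\,\nu(dr)$, letting $\theta\to\infty$ yields
\begin{equation}\label{eq:moments}
\int r\,\nu(dr)\le\tr\Pi_-\tau(0)\le1,\qquad\int r\,\nu'(dr)\le\tr\Pi_+\tau(1)\le1 .
\end{equation}
Define the law of $Y_W$ on $(0,1]$ as the image of $r\,\nu(dr)$ under $r\mapsto1/r$, and place
the remaining mass at $0$. Then \eqref{eq:defY} holds. The law is unique, since it is
determined by $\E(Y_W-y)_+=yN_W(1/y)$ for $y>0$. The two integrals in \eqref{eq:moments} are
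$\Pr(Y_W>0)$ and $\Pr(Y_{W'}>0)$. Their sum is at most
$\tr(\Pi_-+\Pi_+)\tau(0)+\tr\Pi_+\Delta\le1+x$, which proves (ii).

(i) The partial trace over $V$ commutes with $\mc L_\theta$, so $N_W\le N_{VW}$. Thus
$\E(Y_W-y)_+\le\E(Y_{VW}-y)_+$ for $y>0$, and both means equal $x$.

(iii) Write $Y=Y_W$ and $Y'=Y_{W'}$. For $\theta\ge1$, equation \eqref{eq:defY} reads
\[
N_W(\theta)=x(\theta-1)-\E\min\{Y(\theta-1),1-Y\},
\]
and likewise for $W'$. We insert this into \eqref{eq:derivative} and use the elementary
integrals
\begin{align*}
\int_1^\infty(\theta-1)\left[\frac1{(\theta-1+\lambda)^2}-\frac1{(\theta-\lambda)^2}\right]d\theta
&=\log\frac{1-\lambda}\lambda,\\
\int_1^\infty\frac{\min\{y(\theta-1),1-y\}}{(\theta-\lambda)^2}\,d\theta
&=y\log\frac{1-\lambda y}{(1-\lambda)y},
\end{align*}
where the last expression is $0$ at $y=0$. Since $S(BW)=S(\tau(\lambda))$, Fubini's theorem
gives
\[
\frac d{d\lambda}S(B|W)=x\log\frac{1-\lambda}\lambda
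+\E\Big[Y\log\frac{1-\lambda Y}{(1-\lambda)Y}\Big]
-\E\Big[Y'\log\frac{1-(1-\lambda)Y'}{\lambda Y'}\Big].
\]
Because $\E Y=\E Y'=x$, this is also the derivative of the right side of \eqref{eq:entropy}.
Both sides of \eqref{eq:entropy} are continuous on $[0,1]$ and vanish at $\lambda=0$, so they
agree.
\end{proof}

\subsection{States with prescribed random variables}

The monogamy inequality is saturated by states in which several parties share one excitation.
These states will provide the optimal inputs in Section~\ref{sec:cap}.

\begin{prop}\label{prop:realize}
Let $Y\in[0,1]$ take finitely many values, with $\E Y=x>0$ and $2\Pr(Y>0)\le1+x$. Put
$m=1+x-\Pr(Y>0)$. There is a pure state on $AVWU$ such that
\begin{itemize}
\item $Y_{VW}$ and $Y_{VU}$ have the law of $Y$;
\item each of $Y_W$ and $Y_U$ equals $x/m$ with probability $m$, and $0$ otherwise.
\end{itemize}
If $Y$ has $k$ nonzero values, one can take $\dim W=\dim U=2k$.
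\end{prop}

\begin{proof}
Let $1/r_j$ be the nonzero values of $Y$, and put $\pi_j=\Pr(Y=1/r_j)/(xr_j)$. Then
$\sum_j\pi_j=1$ and $x\sum_j\pi_jr_j=\Pr(Y>0)$. Set $w_j=x(r_j-1)$ and $v=1+x-2\Pr(Y>0)$. Give
each of $V,W,U$ a qubit, with subscript $0$, and a label, with subscript $1$. Consider the unit
vector
\begin{multline}\label{eq:state}
\sum_{j,l}\sqrt{\pi_j\pi_l}\,\ket{jl}_{V_1}\ket l_{W_1}\ket j_{U_1}\\
\otimes\big(\sqrt x\,\ket{1000}+\sqrt v\,\ket{0100}+\sqrt{w_l}\,\ket{0010}
+\sqrt{w_j}\,\ket{0001}\big)_{AV_0W_0U_0}.
\end{multline}

We need one calculation. Let $\omega$ be a unit vector, let $\xi\perp\omega$, and put
$\ket{\chi_\theta}=\sqrt{\theta x}\,\ket{1,\omega}+\ket{0,\xi}$. For $b\ge0$, the map
$\mc L_\theta\otimes\id$ sends
\begin{equation}\label{eq:block}
\ketbra{\chi_1}{\chi_1}+b\,\ketbra{0,\omega}{0,\omega}
\end{equation}
to $\ketbra{\chi_\theta}{\chi_\theta}+(b+x-\theta x)\ketbra{0,\omega}{0,\omega}$. The two terms
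are orthogonal, so the negative part has trace $(\theta x-x-b)_+$.

The marginal $\rho_{AVW}$ is a direct sum over $j$, with weights $\pi_j$, of operators
\eqref{eq:block} with $b=w_j$ and
$\omega=\sum_l\sqrt{\pi_l}\,\ket{jl}_{V_1}\ket l_{W_1}\ket{00}_{V_0W_0}$. Hence
\[
N_{VW}(\theta)=\sum_j\pi_jx(\theta-r_j)_+=\E(\theta Y-1)_+ .
\]
The marginal $\rho_{AW}$ is a direct sum over $l$, with weights $\pi_l$, of operators
\eqref{eq:block} with $\omega=\ket l_{W_1}\ket0_{W_0}$ and $b=v+\sum_j\pi_jw_j=m-x$. Hence
$N_W(\theta)=(\theta x-m)_+$. The statements about $U$ follow by symmetry.
\end{proof}

\section{Relative expansion and contraction of amplitude damping channels}\label{sec:rdpi}

For $\gamma\in(0,1)$, write $s(\gamma)=\gamma/(1-\gamma)$.

\begin{theorem}\label{thm:rdpi}
Let $0<\gamma_2\le\gamma_1<1$ and $s_i=s(\gamma_i)$, and let $B_i$ be the output of
$\mc A_{\gamma_i}$. For all states $\rho_{AVW}$, and all $\sigma_{AW}$ with
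$\supp\rho_{AW}\subseteq\supp\sigma_{AW}$,
\begin{align}
s_1\,I(V;B_1|W)&\ge s_2\,I(V;B_2|W),\label{eq:rdpiI}\\
s_1\,D(\rho_{B_1W}\|\sigma_{B_1W})&\ge s_2\,D(\rho_{B_2W}\|\sigma_{B_2W}).\label{eq:rdpiD}
\end{align}
Moreover, $\check\eta_{\mc A_{\gamma_1},\mc A_{\gamma_2}}
=\check\eta^{cb}_{\mc A_{\gamma_1},\mc A_{\gamma_2}}=s_2/s_1$. More generally, if
$0<\delta_k\le\gamma_k<1$ for $k=1,\dots,n$, then both coefficients of the pair
$(\bigotimes_k\mc A_{\gamma_k},\bigotimes_k\mc A_{\delta_k})$ equal
$\prod_ks(\delta_k)/s(\gamma_k)$.
\end{theorem}

\begin{proof}
Let $U$ purify $\rho_{AVW}$. Put $f_\gamma(y)=h((1-\gamma)y)$ and
$g_\gamma(y)=h(y)-h(\gamma y)$. Applying \eqref{eq:entropy} to $S(B|W)$ and to $S(B|VW)$ gives
\begin{equation}\label{eq:cmi}
I(V;B|W)=\big[\E f_\gamma(Y_W)-\E f_\gamma(Y_{VW})\big]
+\big[\E g_\gamma(Y_U)-\E g_\gamma(Y_{VU})\big]
\end{equation}
for the output $B$ of $\mc A_\gamma$. The four random variables do not depend on $\gamma$. With
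$s=s(\gamma)$,
\[
-sf_\gamma''(y)=\frac{s}{y(s+1-y)},\qquad
-sg_\gamma''(y)=\frac{s}{y(1-y)(1+s(1-y))}.
\]
Both expressions increase with $s$. So $s_1f_{\gamma_1}-s_2f_{\gamma_2}$ and
$s_1g_{\gamma_1}-s_2g_{\gamma_2}$ are concave, and \eqref{eq:rdpiI} follows from
Theorem~\ref{thm:rep}(i).

Adding $s_1I(V;W)\ge s_2I(V;W)$, we obtain $s_1I(V;B_1W)\ge s_2I(V;B_2W)$. Let $V$ be a bit
that selects $\rho_{AW}$ with probability $\varepsilon$ and $\sigma_{AW}$ otherwise. Then
$I(V;BW)=\varepsilon D(\rho_{BW}\|\sigma_{BW})+O(\varepsilon^2)$, which gives
\eqref{eq:rdpiD}. The lower bounds for tensor products follow by changing one factor at a time,
with the other outputs taken as $W$.

For sharpness, take $\sigma=\diag(1-x,x)^{\otimes n}$ with $0<x<1$, and
$\rho_\pm=\sigma\pm\varepsilon\diag(1,-1)^{\otimes n}$. After $\bigotimes_k\mc A_{\gamma_k}$,
the relative entropy of $\rho_+$ to $\sigma$ and the Holevo information of the uniform ensemble
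$\{\rho_\pm\}$ both equal
\[
\frac{\varepsilon^2}2\prod_k\frac1{x(s(\gamma_k)+1-x)}+O(\varepsilon^3).
\]
Take the ratio with the same expression for $\delta_k$, and let $\varepsilon\to0$ and then
$x\to1$.
\end{proof}

The second conjecture of \cite{BGSW} involves no reference system. It follows from a direct
calculation, given in Appendix~\ref{app}.

\begin{prop}\label{prop:contraction}
Let $\ell(t)=\frac1{1-2t}\log\frac{1-t}t$, with $\ell(\frac12)=2$. For
$0<\gamma_2\le\gamma_1<1$,
\[
\eta_{\mc A_{\gamma_1},\mc A_{\gamma_2}}
=\frac{1-\gamma_1}{1-\gamma_2}\sup_{0<y\le1}\frac{\ell((1-\gamma_1)y)}{\ell((1-\gamma_2)y)} .
\]
\end{prop}

For $\gamma_1<\gamma_2$, the coefficients $\check\eta$ and $\eta$ are obtained from
$\check\eta_{\mc N,\mc M}=1/\eta_{\mc M,\mc N}$.

\begin{remark}
The route to informational degradability suggested in \cite[Section~7]{BGSW} also requires the
degrading channel to contract $I(V;A)$ by a factor strictly below one. No $\mc L_\lambda$ with
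$0<\lambda\le1$ does so. Indeed, the state
$\sqrt{1/2}\,\ket{100}+\sqrt v\,\ket{010}+\sqrt{1/2-v}\,\ket{001}$ on $AVU$ has
\[
I(V;B)=h(v)+h(\lambda/2)-h(v+\lambda/2)\sim v\log(1/v)\qquad(v\to0),
\]
and the leading term does not depend on $\lambda$. We therefore compare the output with the
environment directly.
\end{remark}

\section{Application: less noisy mixtures are informationally degradable}\label{sec:orders}

From now on, $B$ and $E$ denote the output and the environment of the mixture $\Psi$. Both
contain the flag, whose entropy cancels in $S(BW)-S(EW)$. So for a pure state on $AWW'$,
formula \eqref{eq:entropy} gives
\begin{equation}\label{eq:coh}
S(BW)-S(EW)=\E F(Y_W)-\E F(Y_{W'}).
\end{equation}
For a pure state on $AVWU$, we subtract the same identity for $VW$ and obtain
\begin{equation}\label{eq:master}
I(V;B|W)-I(V;E|W)=\big[\E F(Y_W)-\E F(Y_{VW})\big]+\big[\E F(Y_U)-\E F(Y_{VU})\big].
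\end{equation}

\begin{theorem}\label{thm:orders}
For a mixture $\Psi$ of the form \eqref{eq:Psi}, the following are equivalent:
\begin{enumerate}[(i)]
\item $F$ is concave;
\item $\Psi$ is completely informationally degradable;
\item $\Psi$ is informationally degradable;
\item $\Psi$ is regularized less noisy;
\item $\Psi$ is less noisy.
\end{enumerate}
When they hold, $\mc P(\Psi)=\mc Q(\Psi)=M$. For two branches with
$\gamma_1,\gamma_2\in(0,1)$, they are equivalent to \eqref{eq:twobranch}.
\end{theorem}

\begin{proof}
By \eqref{eq:master} and monotonicity, (i) implies (ii). Taking $W$ trivial shows that (ii)
implies (iii). It also implies (iv), by the standard identity
\[
I(X;B^n)-I(X;E^n)=\sum_{k=1}^n\big[I(X;B_k|W_k)-I(X;E_k|W_k)\big],\qquad W_k=E_{<k}B_{>k}.
\]
Each of (iii) and (iv) implies (v). Applying \eqref{eq:private} to diagonal states shows that
(v) implies (i).

For regularized less noisy channels, $\mc P=\mc Q=\mc Q^{(1)}$ \cite{Watanabe}. Here $I_c$ is
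concave and invariant under conjugation by $\diag(1,-1)$. It is therefore maximized at a
diagonal state, and $\mc Q^{(1)}=M$.

Finally, put $a_i=p_i(1-2\gamma_i)$ and $c_i=\gamma_i(1-\gamma_i)$. Then
\[
-F''(y)=\frac1y\sum_i\frac{a_i}{1-y+c_iy^2}.
\]
For two branches and $0<y<1$, this has the sign of
\begin{equation}\label{eq:sign}
(a_1+a_2)\frac{1-y}{y^2}+(a_1c_2+a_2c_1).
\end{equation}
The factor $(1-y)/y^2$ takes every positive value. So $F$ is concave exactly when both
coefficients are nonnegative, which is \eqref{eq:twobranch}.
\end{proof}

Two-branch mixtures with $0<p_1<1$, $\gamma_1,\gamma_2\in(0,1)$ and $\gamma_1+\gamma_2>1$ are
not degradable \cite[Proposition~IV.1]{SW}. Theorem~\ref{thm:orders} identifies all of them
that are informationally degradable. Applied to $\Psi^c$, it also shows that
\[
\mc P(\Psi)=0\iff F\text{ is convex}.
\]

\section{Application: capacities of flagged mixtures}\label{sec:cap}

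\subsection{The capacity with symmetric side channels}

When $F$ is neither concave nor convex, neither $B$ nor $E$ dominates the other. The monogamy
inequality still limits how large the two brackets in \eqref{eq:master} can be at the same
time, and the resulting bound is exact.

\begin{theorem}\label{thm:qss}
For every mixture $\Psi$ of the form \eqref{eq:Psi},
\begin{equation}\label{eq:qss}
\Qss(\Psi)=\max_Z\frac{F(\E Z)-\E F(Z)}{1-\E Z+\Pr(Z>0)},
\end{equation}
where $Z\in[0,1]$ takes at most two values. The supremum in \eqref{eq:ssw} is attained with
$\dim W\le4$ and $\dim V\le8$.
\end{theorem}

\begin{proof}
Let $K$ be the supremum of the ratio in \eqref{eq:qss}. Constant variables show that $K\ge0$.
Parametrize $Z$ by its two values and one probability. On $[0,1]^3$ the numerator is
continuous, while the denominator is lower semicontinuous and at least $1$. So the positive
part of the ratio is upper semicontinuous, and $K$ is attained.

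\emph{Upper bound.} Let $G$ be the convex envelope of $y\mapsto F(y)+K\one_{y>0}$ on $[0,1]$.
In one dimension, convex combinations of two points suffice to form a convex envelope. Thus
$G(y)$ is the infimum of $\E F(Z)+K\Pr(Z>0)$ over variables $Z$ with mean $y$ and at most two
values. The definition of $K$ gives $G(y)\ge F(y)-K(1-y)$, and clearly $G(0)=0$. Therefore
\begin{equation}\label{eq:sandwich}
F(y)-K(\one_{y>0}-y)\le G(y)\le F(y)+K\one_{y>0}\qquad(0\le y\le1).
\end{equation}
Consider any pure state on $AVWU$. By monotonicity, $\E G(Y_W)\le\E G(Y_{VW})$. Together with
\eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:half}
\E F(Y_W)-\E F(Y_{VW})\le K\big[\Pr(Y_W>0)+\Pr(Y_{VW}>0)-x\big].
\end{equation}
The same inequality holds with $U$ in place of $W$. We add the two and apply monogamy to the
pairs $(W,VU)$ and $(U,VW)$. By \eqref{eq:master},
\[
I(V;B|W)-I(V;E|W)\le K\big[2(1+x)-2x\big]=2K .
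\]
Hence $\Qss(\Psi)\le K$.

\emph{Lower bound.} If $K=0$, take $V$ and $W$ trivial. Otherwise let $Z$ attain $K$, and put
\[
z=\E Z>0,\qquad m=\frac1{1-z+\Pr(Z>0)}\le1 .
\]
Let $Y$ have the law of $Z$ with probability $m$ and be $0$ otherwise. Its mean is $x=mz$, and
\[
1+x-\Pr(Y>0)=m,\qquad1+x-2\Pr(Y>0)=m\Pr(Z=0)\ge0 .
\]
So Proposition~\ref{prop:realize} applies with $k\le2$, and the state \eqref{eq:state} has
$\dim W\le4$ and $\dim V\le8$. Since $F(0)=0$, each bracket in \eqref{eq:master} equals
$m[F(z)-\E F(Z)]=K$.
\end{proof}

Dropping the denominator in \eqref{eq:qss} gives the private information of a diagonal
ensemble. This relates the regularized capacities to each other.

\begin{cor}\label{cor:private}
Let $C=\max_Z[F(\E Z)-\E F(Z)]$, with $Z$ as above. Every mixture \eqref{eq:Psi} satisfies
\[
\mc Q\le\Qss\le C\le\mc P^{(1)}\le\mc P\le2\Qss .
\]
If $F$ is not convex and takes a negative value, then $\Qss<C$, and hence $\mc Q<\mc P$.
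\end{cor}

\begin{proof}
The chain follows from \eqref{eq:private}, \eqref{eq:ssw}, \eqref{eq:qss} and \cite{SY}. If $F$
is not convex, then $\Qss>0$. Let $Z$ attain \eqref{eq:qss}. If its denominator exceeds $1$,
then $\Qss<C$. Otherwise $Z\in\{0,1\}$, and $\Qss=F(z)$ with $z=\E Z\in(0,1)$. Choose $y$ with
$F(y)<0$. There is a variable of mean $z$ supported on $\{0,y\}$ or on $\{y,1\}$, and it gives
positive probability to $y$. It shows that $C>F(z)$.
\end{proof}

\subsection{The unassisted quantum capacity}

\begin{theorem}\label{thm:additive}
For a mixture $\Psi$ of the form \eqref{eq:Psi}, we have $\Qss(\Psi)=\mc Q^{(1)}(\Psi)$ if and
only if $F$ is convex or \eqref{eq:criterion} holds. In both cases
$\mc Q(\Psi)=\Qss(\Psi)=M$. The quantum capacity of a tensor product of such mixtures is the
sum of their capacities.
\end{theorem}

\begin{proof}
We always have $0\le M\le\mc Q^{(1)}\le\mc Q\le\Qss$. By \eqref{eq:qss}, $\Qss=0$ exactly when
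$F$ is convex. The denominator in \eqref{eq:qss} can be written as $1+\E[(1-Z)\one_{Z>0}]$. If
\eqref{eq:criterion} holds, then $F(0)=0$ gives
\[
F(\E Z)-\E F(Z)\le M+M\,\E[(1-Z)\one_{Z>0}],
\]
so $\Qss\le M$. This proves sufficiency. The statement about products follows because $\Qss$ is
additive and $\mc Q$ is superadditive.

Conversely, suppose that $\mc Q^{(1)}=\Qss=K>0$. We first show that an optimal input $\rho_A$
is diagonal. Let $V$ purify it, and let $W$ be trivial. By \eqref{eq:coh}, \eqref{eq:half} and
monogamy,
\[
K=\E F(Y_W)-\E F(Y_V)\le K\big[\Pr(Y_W>0)+\Pr(Y_V>0)-x\big]\le K .
\]
So the left inequality in \eqref{eq:sandwich} is an equality at $y=Y_W$ almost surely. As
$y\downarrow0$, its left side tends to $-K$. On the other hand, $G$ is at least the convex
envelope of the continuous function $F$, which tends to $0$. Hence $Y_W$ avoids some interval
$(0,\delta)$, and $N_W$ is affine for $\theta\ge1/\delta$.

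Suppose that $\rho_{01}\ne0$. Then $x>0$, and for large $\theta$,
\[
N_W(\theta)=\tfrac12\Big(\sqrt{4x^2\theta^2-4(x-|\rho_{01}|^2)\theta+1}-1\Big).
\]
Since $0<|\rho_{01}|^2\le x$, the quadratic has negative discriminant, and its square root is
not affine on any interval. This contradiction shows that $\rho_A$ is diagonal, so $K=M$.

Now choose $z\in(0,1)$ with $F(z)=M$. For $y\in(0,1)$, take $Z$ of mean $z$ supported on
$\{0,y\}$ or on $\{y,1\}$, and let $t=\Pr(Z=y)>0$. Formula \eqref{eq:qss} gives
$M-tF(y)\le M(1+t(1-y))$, which is \eqref{eq:criterion}.
\end{proof}

\subsection{Explicit formulas for two branches}

The next result covers the parameter region studied in \cite[Section~6]{BGSW}, for every mixing
probability. It includes amplitude damping followed by erasure, which is the case $\gamma_2=1$.

\begin{prop}\label{prop:two}
Let $\Psi$ have two branches, with $0<p_1<1$, $\gamma_1<\frac12$ and $\gamma_1+\gamma_2>1$.
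Then
\begin{multline}\label{eq:pair}
\mc Q(\Psi\otimes\mc A_{1/2})=\mc Q^{(1)}(\Psi\otimes\mc A_{1/2})=\Qss(\Psi)\\
=\max_{x,w\ge0,\ x+2w\le1}\ \sum_ip_i\big[h(w+(1-\gamma_i)x)-h(w+\gamma_ix)\big].
\end{multline}
Condition \eqref{eq:criterion} is equivalent to
\begin{equation}\label{eq:logodds}
\sum_ip_i\log\frac{\gamma_i}{1-\gamma_i}\le M,
\end{equation}
where the left side is $+\infty$ if $\gamma_2=1$. If \eqref{eq:logodds} fails and
$\sum_ip_i\gamma_i<\frac12$, then \eqref{eq:pair} strictly exceeds
$\mc Q^{(1)}(\Psi)+\mc Q^{(1)}(\mc A_{1/2})$.
\end{prop}

\begin{proof}
In the notation of \eqref{eq:sign}, we have $a_1>0$ and $c_2<c_1$, so
$a_1c_2+a_2c_1<c_1(a_1+a_2)$. If $a_1+a_2\le0$, then $F$ is convex. If $a_1+a_2>0$, which means
$\sum_ip_i\gamma_i<\frac12$, then \eqref{eq:sign} decreases from $+\infty$, and $F$ is not
convex. In either case there is $y_*\in[0,1]$ such that $F$ is concave on $[0,y_*]$ and convex
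on $[y_*,1]$.

The convex envelope of such a function is linear on an interval $[0,b]$ and equals $F$ on
$[b,1]$. So for a given mean, $\E F(Z)$ is minimized by a variable with at most one nonzero
value. If an optimizer of \eqref{eq:qss} has two nonzero values, replacing it by this minimizer
does not decrease the numerator or increase the denominator. We may therefore assume that the
optimizer has one nonzero value. When $\Qss(\Psi)>0$, the optimal state \eqref{eq:state} then
has no labels and takes the form
\begin{equation}\label{eq:wstate}
\sqrt x\,\ket{1000}+\sqrt{1-x-2w}\,\ket{0100}+\sqrt w\,\big(\ket{0010}+\ket{0001}\big).
\end{equation}

In every state of this form, $W$ and $U$ are the output and the environment of $\mc A_{1/2}$
applied to one qubit. The coherent information of $\Psi\otimes\mc A_{1/2}$ at the corresponding
input is
\[
S(BW)-S(EU)=\sum_ip_i\big[h(w+(1-\gamma_i)x)-h(w+\gamma_ix)\big].
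\]
By purity and the symmetry between $W$ and $U$,
\[
I(V;B|W)-I(V;E|W)=S(BW)-S(EU)+S(BU)-S(EW)=2\big[S(BW)-S(EU)\big].
\]
So the maximum in \eqref{eq:pair} lies between $\Qss(\Psi)$ and
$\mc Q^{(1)}(\Psi\otimes\mc A_{1/2})$. This is also true when $\Qss(\Psi)=0$, by taking $x=0$.
Since $\Qss(\mc A_{1/2})=0$, additivity gives $\mc Q(\Psi\otimes\mc A_{1/2})\le\Qss(\Psi)$. This
proves \eqref{eq:pair}.

The function $F(y)+M(1-y)$ is nonnegative at $0$ and vanishes at $1$. If it is nonnegative
everywhere, its slope at $1$ is at most $0$. Conversely, if that slope is at most $0$, the
function is nonnegative on $[y_*,1]$ by convexity, and then on $[0,y_*]$ by concavity. Thus
\eqref{eq:criterion} is equivalent to $F'(1)\le M$, which is \eqref{eq:logodds}. The last
statement follows from Theorem~\ref{thm:additive} and $\mc Q^{(1)}(\mc A_{1/2})=0$.
\end{proof}

\begin{example}
Take $\gamma_1=0.1$ and $\gamma_2=0.99$. By \eqref{eq:twobranch}, the mixture is not less noisy
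for $p_1\le0.91$. The left side of \eqref{eq:logodds} is $p_2\log99-p_1\log9$, which is
negative for $p_1\ge0.68$. Hence $\mc Q(\Psi)=M$ for all $p_1\ge0.68$.
\end{example}

\begin{example}\label{ex:both}
Fix $0<\gamma_1<\frac12<\gamma_2$ with $\gamma_1+\gamma_2<1$, and choose $p_1$ so that
$a_1+a_2=0$. Then \eqref{eq:sign} equals $a_1(c_2-c_1)>0$. So the corresponding function $F_0$
is strictly concave and nonnegative, with positive maximum.

As long as $\gamma_1,\gamma_2\in(0,1)$, the quotient $F(y)/(1-y)$ extends to a jointly
continuous function of $y\in[0,1]$ and of the parameters. Therefore \eqref{eq:criterion} holds
for all nearby $(p_1,\gamma_1,\gamma_2)$, and $\mc Q(\Psi)=M>0$ there. Consider the open subset
on which the mean damping exceeds $\frac12$, that is, $a_1+a_2<0$. There
\[
F(y)=(a_1+a_2)\,y\log(1/y)+O(y)<0
\]
for small $y>0$. Consequently $\mc Q(\Psi^c)>0$, and Corollary~\ref{cor:private} gives
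$\mc P(\Psi)>\mc Q(\Psi)$.
\end{example}

\section{Conclusion and Open Problems}\label{sec:open}

For qubit amplitude damping, optimization over quantum side information reduces to a problem
about random variables on $[0,1]$. This gave the sharp reverse data processing inequality, the
less noisy orders, and $\Qss$ for all finite flagged mixtures. It gave the unassisted
capacities only on part of the family.

\textbf{The remaining unassisted capacities.} When $F$ is not convex and \eqref{eq:criterion}
fails, we have only $\mc Q^{(1)}\le\mc Q\le\Qss$, and the outer terms differ. The equality
$\mc Q=\mc Q^{(1)}$ cannot hold throughout this region, since Siddhu and Griffiths \cite{SG}
found superadditivity for amplitude damping combined with erasure. A proof that $\mc Q<\Qss$ for
a channel in Proposition~\ref{prop:two} would show that the quantum capacity is nonadditive on
a pair of qubit-input channels whose joint capacity is known exactly. When $F$ is neither
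concave nor convex, we have determined the private capacity only up to a factor of two.

\textbf{Other channels.} Lemma~\ref{lem:pencil} uses two facts: the family is closed under
taking complements, and it is similar to an affine family of matrices. For bosonic pure loss
with a cutoff on the photon number, the first fact remains true, but the dependence on the
transmissivity has higher degree. We do not know whether a representation like
Theorem~\ref{thm:rep} exists there.

\appendix
\section{Proof of Proposition~\ref{prop:contraction}}\label{app}

Put $\lambda_i=1-\gamma_i$. We may assume $\lambda_1<\lambda_2$. Let $R$ be the supremum in the
statement. Letting $y\to0$ shows that $R\ge1$. By \cite[Lemma~4.1]{BGSW}, a linear comparison
between the output relative entropies of two channels is equivalent to the same comparison
between their Bogoliubov--Kubo--Mori metrics. Here this means that
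$\eta_{\mc A_{\gamma_1},\mc A_{\gamma_2}}=\sup J_1/J_2$, where
\[
J_i=-\frac{d^2}{dt^2}S\big(\mc L_{\lambda_i}(\sigma+tX)\big)\Big|_{t=0}
\]
and the supremum is over full-rank states $\sigma$ and traceless Hermitian $X\ne0$.

The entropy of a qubit is a function $\Sigma(\delta)$ of its determinant
$\delta\in(0,\frac14]$. We have $\Sigma'(t(1-t))=\ell(t)$, and hence
$\Sigma'(\delta)=\int_0^\infty(r^2+r+\delta)^{-1}dr$. Substituting $r^2+r=\delta w$ gives
\begin{align*}
\alpha(\delta)&:=\Sigma'(\delta)=\int_0^\infty\frac{dw}{(1+w)\sqrt{1+4\delta w}},\\
\beta(\delta)&:=-\delta\,\Sigma''(\delta)=\int_0^\infty\frac{dw}{(1+w)^2\sqrt{1+4\delta w}}.
\end{align*}
Both functions decrease. The ratio $e=\beta/\alpha$ is the mean of $1/(1+w)$ under the
normalized integrand of $\alpha$. For $\delta'>\delta$, the likelihood ratio is proportional to
$\sqrt{(1+4\delta w)/(1+4\delta'w)}$, which decreases in $w$. Two decreasing functions are
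positively correlated, so $e$ increases. In particular, $e\le e(\frac14)=\frac13$.

Write $x=\sigma_{11}$, $z=\sigma_{01}$, $\xi=X_{11}$, $\zeta=X_{01}$ and $c=x-|z|^2$. Then
$x^2<c\le x$. The determinant of $\mc L_{\lambda_i}(\sigma)$ is $\delta_i=\lambda_im_i$, where
$m_i=c-\lambda_ix^2>0$. The chain rule gives
\begin{equation}\label{eq:hessian}
\frac{J_i}{\lambda_i}=\beta_i\frac{u_i^2}{m_i}+2\alpha_i\big(|\zeta|^2+\lambda_i\xi^2\big),
\qquad u_i=\xi-2\operatorname{Re}(\bar z\zeta)-2\lambda_ix\xi,
\end{equation}
with $\alpha_i=\alpha(\delta_i)$ and $\beta_i=\beta(\delta_i)$. Taking $z=\xi=0$ and varying
$x$ shows that $\sup J_1/J_2\ge R\lambda_1/\lambda_2$.

For the upper bound, we claim that $\alpha_1\le R\alpha_2$ and $\beta_1\le R\beta_2$. If
$\delta_1\ge\delta_2$, this follows from monotonicity and $R\ge1$. Suppose that
$\delta_1<\delta_2$. The logarithmic derivative of
$t\mapsto\alpha(t\delta_1)/\alpha(t\delta_2)$ is $(e(t\delta_2)-e(t\delta_1))/t\ge0$. Put
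$y=x^2/c<1$ and $t=x^2/c^2\ge1$, so that $t\delta_i=\lambda_iy(1-\lambda_iy)$. Then
\[
\frac{\beta_1}{\beta_2}\le\frac{\alpha_1}{\alpha_2}
\le\frac{\ell(\lambda_1y)}{\ell(\lambda_2y)}\le R,
\]
which proves the claim. Since $m_1>m_2>0$, the Cauchy--Schwarz inequality gives
\[
\frac{u_1^2}{m_1}-\frac{u_2^2}{m_2}\le\frac{(u_1-u_2)^2}{m_1-m_2}
=4(\lambda_2-\lambda_1)\xi^2 .
\]
Combining this with the claim and \eqref{eq:hessian}, we conclude that
\[
R\frac{J_2}{\lambda_2}-\frac{J_1}{\lambda_1}
\ge(2\alpha_1-4\beta_1)(\lambda_2-\lambda_1)\xi^2\ge0,
\]
because $\beta_1\le\alpha_1/3$.\qed

\end{document}
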